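# Scalable Bayes under Informative Sampling with Subsets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Wasserstein pseudo posterior (GWPP) splits a survey sample of size $n$ into $K$ subsets, fits a sampling-weighted posterior to each, and takes their Wasserstein barycenter. With a random split, it generally reproduces the full sample pseudo posterior only when $K$ is small compared with $\sqrt n$. We remove this limit by changing only the split. If the design has a continuous size measure, then for a smooth model there is a partition into subsets of *bounded* size for which the GWPP and every subset pseudo posterior are within $n^{-r}$ of the full sample pseudo posterior in total variation, for any prescribed $r$. If the records contain $q$ continuous variables, one partition into subsets of size $O\{(\log n)^{2q}\}$ achieves this simultaneously for all likelihoods that are uniformly analytic in those variables, without asymptotic normality. This partition is computed in nearly linear time, and the order $(\log n)^{2q}$ is optimal. With binary data and finitely many distinct weights, the subset size must instead grow polynomially.

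## 1 Introduction

Survey designs often select units with probabilities that are related to the response. The pseudo posterior distribution of Savitsky and Toth (2016) corrects for this by raising each likelihood contribution to a sampling weight. It lets analysts keep their own model and sampler, but it is expensive to compute on a large sample.

Savitsky and Srivastava (2018), building on Srivastava et al. (2018), proposed the GWPP to reduce this cost. They split the sample at random, rescale the weights in each subset to sum to $n$, and combine the subset pseudo posteriors through their barycenter. Their theorem gives contraction at the rate of a single subset, for fixed $K$. Their practical aim is more demanding: the analyst should be able to choose $K$ by the available hardware and still recover the full sample pseudo posterior. They assess that agreement numerically, in total variation, for $K\le 10$.

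We prove that this aim can be met with $K$ proportional to $n$. The subsets remain disjoint and of equal size, every unit keeps its design weight, and the estimation and combination steps are unchanged. Our partition is built in three steps. First, we set aside groups of units with nearly identical records and different weights. Second, we deal out the sample by stratified allocation. Third, we exchange the reserved units among subsets until each subset reproduces the weighted means of the full sample to very high precision. The exchanges work because the weights are unequal.

## 2 Motivating Problem: The Number of Subsets

Let $m$ be the subset size, and suppose the parameter is a nonlinear function of a population mean. Under a random split, the subset means fluctuate by about $m^{-1/2}$. Averaging cancels the linear effect of these fluctuations but leaves a bias of order $1/m$. The posterior spread is $n^{-1/2}$, so one needs $K=o(\sqrt n)$.

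This restriction is familiar for averaged estimators (Zhang et al., 2013; Rosenblatt and Nadler, 2016). For barycenters, Li et al. (2017) obtain Wasserstein error $o_P(m^{-1/2})$ in regular models, and $o_P(n^{-1/2})$ when the subset estimators are unbiased. Szabó and van Zanten (2019) treat the Gaussian white noise model, where the posterior mean is linear in the data.

Two other approaches produce representative subsets. Balanced sampling and thinning (Deville and Tillé, 2004; Dwivedi and Mackey, 2024) reduce the error of a subset mean to roughly $1/m$, so an accuracy of $n^{-1/2}$ still calls for polynomially many units. Bayesian coresets reach logarithmic or polylogarithmic size by optimizing the weights (Naik et al., 2022; Campbell, 2024). Campbell also shows that a random subset with inverse probability weights needs size proportional to $n$. Here no weight may be changed, and the whole sample must be divided among the subsets.

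Section 3 defines the GWPP and outlines our partition. Section 4 states the assumptions and results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 3 Designing the Partition

### 3.1 Preliminaries: Pseudo Posterior Distribution

Each unit $i$ in the sample $S$ has a record $y_i$ and a weight $w_i$. A partition $S_1,\dots,S_K$ of $S$ is *even* if the subset sizes differ by at most one. We write $m=\lceil n/K\rceil$ and
$$
\mathbb P_Sf=\frac{\sum_{i\in S}w_if(y_i)}{\sum_{i\in S}w_i},\qquad 
\mathbb P_jf=\frac{\sum_{i\in S_j}w_if(y_i)}{\sum_{i\in S_j}w_i}.
$$
A *model* consists of a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, a prior density $p_0$, and a log-likelihood $\ell(\theta,y)$. It may be misspecified. Put $Q_S(\theta)=\mathbb P_S\ell(\theta,\cdot)$ and $Q_j(\theta)=\mathbb P_j\ell(\theta,\cdot)$. Scaling the weights to sum to $n$ gives the full sample and subset pseudo posteriors
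$$
\Pi(d\theta)\propto e^{nQ_S(\theta)}p_0(\theta)\,d\theta,\qquad \Pi_j(d\theta)\propto e^{nQ_j(\theta)}p_0(\theta)\,d\theta .
$$

### 3.2 Preliminaries: Wasserstein Barycenter

The GWPP is the measure $\overline\Pi$ that minimizes $\sum_jW_2^2(\cdot,\Pi_j)$, where $W_2$ is the Wasserstein distance of order 2. We measure error by
$$
\Delta=\max\Big\{\|\overline\Pi-\Pi\|_{TV},\ \max_j\|\Pi_j-\Pi\|_{TV}\Big\}.
$$
The accuracy metric of Savitsky and Srivastava is at least $1-\Delta$.

### 3.3 Calibration by Exchange

Our basic device is a *valve*: two sets of equally many units, all with records close to one point $y$, placed in two subsets. Setting the valve to $t\in[-1,1]$ moves weight $t$ at the point $y$ from one subset to the other, up to an error of any prescribed polynomial order.

A fixed bounded collection of units allows only boundedly many settings. Many valves therefore share one stock of units, which is divided among them after all settings are known. We place the valves on the edges of an expander graph whose vertices are the subsets. The imbalance left by stratified allocation can then be removed with bounded flow on each edge.

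The stock is made by differencing, an idea of Karmarkar and Karp (1982); see also Wagner (2002) and Turner et al. (2020). To handle dependent designs, we use the fact that bounds on the number of additive relations pass to dense subsets, as in Green (2005). Polynomial approximation of log-likelihoods was used for scalable inference by Huggins et al. (2017).

## 4 Accuracy of the Generalized Wasserstein Pseudo Posterior

### 4.1 Setup

The population has $N$ units. A record, which includes responses and covariates, is
$$y=(g,z)\in\mathcal Y=\{1,\dots,J\}\times[0,1]^q.$$
The case $q=0$ is that of categorical data. Densities and the norm $\|\cdot\|_1$ on $\mathcal Y$ refer to counting measure times Lebesgue measure. Given the population, the design has inclusion probabilities $\pi_i$ and $\pi_{ik}$. "With high probability" means with probability tending to one as $N\to\infty$, over the population, the design and any randomization of the partition.

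### 4.2 Main Results

We use four conditions on the population and design, and one on the model.

**(A1)** (Design weights) $\pi_i\ge1/\gamma$, and $\pi_iw_i$ is the same for all units.

**(A2)** (Pairwise dependence) $|\pi_{ik}/(\pi_i\pi_k)-1|\le c_3/N$ for $i\ne k$.

**(A3)** (Population) The pairs $(Y_i,w_i)$ are independent draws from a fixed law. The weights lie in $[1/B,B]$, and $Y_i$ has a density with values in $[1/B,B]$.

**(A4)** (Continuous size measure) Given $Y_i$, the weight $w_i$ has a density bounded by $B$.

**(A5)** (Smooth model) The model is fixed, $\log p_0$ is Lipschitz, and $\ell$ is infinitely differentiable in $(\theta,z)$ near $\Theta\times[0,1]^q$. The function $Q(\theta)=\mathbb E\,\ell(\theta,Y)$ attains its maximum $Q^*$ on a finite set $\Theta_0$, and $Q(\theta)\le Q^*-c_0\operatorname{dist}(\theta,\Theta_0)^a$ for some $a,c_0>0$.

Conditions (A1) and (A2) are the design conditions of Savitsky and Srivastava, stated for the whole population. We assume nothing about inclusion probabilities of higher order. Condition (A4) describes sampling with probability proportional to a continuous size measure $1/w_i$, which may be correlated with the response. Condition (A5) allows several modes and a singular information matrix.

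Our first result shows that the subset size need not grow with the sample.

**Theorem 4.1.** *Suppose (A1)–(A5) hold. For every $r>0$ there is a constant $m_0$ such that, with high probability, for every $K\le n/m_0$ there is an even partition with $\Delta\le N^{-r}$.*

Since $\Theta$ is bounded, $W_2(\overline\Pi,\Pi)$ can also be made smaller than any power of $N$. The GWPP then contracts at the full sample rate.

The partition in Theorem 4.1 depends on the model and, in general, on $\Theta_0$. Appendix A gives conditions under which it can be computed from the data. An agency may prefer to publish one partition for all analysts. For $\varrho>0$, let $\mathcal M_N(\varrho)$ be the class of all models, in all dimensions $d$, such that:

- $\operatorname{diam}\Theta\le N$, and $\log p_0$ and each $\ell(\cdot,y)$ are $N$-Lipschitz;
- each function $z\mapsto\ell(\theta,g,z)$ extends holomorphically, with modulus at most $N$, to the set of $z\in\mathbb C^q$ whose coordinates are within $\varrho$ of $[0,1]$.

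The class imposes no identifiability condition. It includes generalized linear models with random effects, and finite mixtures, under these bounds.

**Theorem 4.2.** *Suppose (A1)–(A4) hold, and fix $r,\varrho>0$. There are a constant $C$ and a randomized algorithm, which makes no reference to a model and uses $n(\log n)^{O(1)}$ arithmetic operations, with the following property. If*
$$K\le \frac{n}{C(\log N)^{2q}},$$
*then with high probability the algorithm returns an even partition for which $\Delta\le N^{-r}$ simultaneously for all models in $\mathcal M_N(\varrho)$.*

Our last result shows that this subset size has the optimal order, even if only the barycenter is required to be accurate. It also shows that (A4) cannot be dropped.

**Theorem 4.3.** *Suppose (A1)–(A3) hold, and fix $\varrho>0$.*

*(a) Let $q\ge1$. There is $c>0$ such that, with high probability, every even partition with $m\le c(\log N)^{2q}$ has $\|\overline\Pi-\Pi\|_{TV}\ge1/4$ for some model in $\mathcal M_N(\varrho)$.*

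*(b) Let $q=0$ and $J=2$, and let the weights take values in a fixed set of $H$ numbers. For Lebesgue almost every value of $\Pr(g=1)$, there is $c>0$ such that the same conclusion holds for $m\le cN^{1/(8H+4)}$.*

For binary data, then, an equal probability sample needs subsets of polynomial size, while a sample drawn with a continuous size measure needs only bounded ones.

## 5 Concluding Remarks

The limit $K=o(\sqrt n)$ comes from splitting at random. With a designed partition, the same estimator allows $K\asymp n$ for a given smooth model. For all analytic models at once, the largest possible order is $K\asymp n/(\log n)^{2q}$.

The results are asymptotic. Our constants are very large, and we do not claim that the construction is practical at current sample sizes. Records are assumed bounded, and weights are treated as exact real numbers. Finally, the GWPP reproduces the pseudo posterior, including any miscalibration of its credible sets. Useful next steps would be to find the smallest $m_0$ and to treat unbounded counts.

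## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 904–924.

Bernstein, S. N. (1937). Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS* 14, 323–326.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. *NeurIPS*. arXiv:2405.11780.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91, 893–912.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* 25.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Green, B. (2005). Roth's theorem in the primes. *Ann. of Math.* 161, 1609–1636.

Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3, 729–739.

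Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

Li, C., Srivastava, S. and Dunson, D. B. (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika* 104, 665–680.

Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*. arXiv:2203.09675.

Peng, R. (2016). Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. *SODA*.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5, 379–404.

Savitsky, T. D. and Srivastava, S. (2018). Scalable Bayes under informative sampling. *Scand. J. Stat.* 45, 534–556. arXiv:1606.07488.

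Savitsky, T. D. and Toth, D. (2016). Bayesian estimation under informative sampling. *Electron. J. Stat.* 10, 1677–1708.

Srivastava, S., Li, C. and Dunson, D. B. (2018). Scalable Bayes via barycenter in Wasserstein space. *J. Mach. Learn. Res.* 19.

Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *J. Mach. Learn. Res.* 20.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

Wagner, D. (2002). A generalized birthday problem. *CRYPTO*.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14, 3321–3363.

## Appendix

Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N$. Conditions (A1)–(A3) give, for bounded $f$,
$$
\mathbb E\Big\{\frac1N\sum_{i\in S}\frac{f(Y_i)}{\pi_i}-\mathbb Ef(Y)\Big\}^2\le\frac{(1+\gamma+c_3)\|f\|_\infty^2}{N}.\tag{1}
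$$
Hence a set of probability $p$ contains at least $Np/(2\gamma)$ sampled records, except with probability $C/(Np^2)$. In particular, $n\ge N/(2\gamma)$ with high probability.

Adding the Kullback–Leibler divergences in the two directions gives
$$
\mathrm{KL}(\Pi_j\|\Pi)\le n\int(Q_j-Q_S)\,d(\Pi_j-\Pi).\tag{2}
$$
When $q=0$, we apply Lemma D.4 after appending to each record an independent uniform variable that no likelihood uses.

### A Proof of Theorem 4.1

Fix a large integer $r'$. Put $\tau=1/(d+3)$, $\rho(\theta)=\operatorname{dist}(\theta,\Theta_0)$ and $\rho_N=N^{-\tau/(2a)}$. Applying (1) on a net of mesh $cN^{-\tau}$ shows that $\sup|Q_S-Q|\le N^{-\tau}$, except with probability $O(N^{(d+2)\tau-1})$.

Choose an integer $k>a$ with $\rho_N^k\le N^{-r'}$. Let $V$ be spanned by the constants, the $\theta$-derivatives of $\ell$ of order less than $k$ at the points of $\Theta_0$, and the functions $\ell(\theta',\cdot)$ for $\theta'$ in a finite $\beta$-net of $\Theta$. This is a fixed finite-dimensional space, so it satisfies condition (7) of Lemma D.4 with a constant $\Lambda$. That lemma, applied with exponent $r'$, supplies a partition whenever $n/K$ exceeds a constant $m_0$.

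Both $\mathbb P_j$ and $\mathbb P_S$ are probability measures. Taylor's theorem and the Lipschitz property of $\ell$ therefore give
$$
|Q_j-Q_S|\le C_k\min(\beta,\rho^k)+CN^{-r'},\tag{3}
$$
where $C_k$ does not depend on $\beta$. Since $\min(\beta,\rho^k)\le\beta^{1-a/k}\rho^a$, we may fix $\beta$ so that the first term is at most $c_0\rho^a/2$.

On $\{\rho>\rho_N\}$, both $Q_S$ and $Q_j$ are at most $Q^*-c_0N^{-\tau/2}/2+2N^{-\tau}$. On $\{\rho\le1/N\}$, which has prior mass at least $cN^{-d}$, both are at least $Q^*-3N^{-\tau}$. Thus $\Pi$ and $\Pi_j$ give mass at most $e^{-\sqrt N}$ to $\{\rho>\rho_N\}$. The difference $Q_j-Q_S$ is bounded on that set and is $O(N^{-r'})$ off it. By (2), $\mathrm{KL}(\Pi_j\|\Pi)\le CN^{1-r'}$.

The log density of $\Pi$ is $CN$-Lipschitz. Lemma D.1 and Pinsker's inequality complete the proof when $r'$ is large enough. ∎

*Computing the partition.* If the functions $\ell(\theta,\cdot)$ span a finite-dimensional space, as in an exponential family, one can take $V$ to be that span together with the constants. Otherwise, Lemma D.4 allows $V$ to depend on the sample, so the points of $\Theta_0$ may be replaced by estimates accurate to $\rho_N$. This is valid when $\dim V$ stays constant as the expansion points vary near $\Theta_0$. In that case $\Lambda$ is locally bounded, and (3) holds with larger constants.

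### B Proof of Theorem 4.2

Fix a large integer $r'$. Let $V$ consist of the functions that, for each $g$, are polynomials of degree at most $k$ in each coordinate of $z$. The $L_1$ Markov inequality states that $\int_0^1|p'|\le Ck^2\int_0^1|p|$ for polynomials of degree at most $k$ (Hille et al., 1937). It gives (7) with $\Lambda=Ck^2$. If $q=0$, let $V$ be all functions of $g$ and take $\Lambda=1$.

For any model in $\mathcal M_N(\varrho)$, the truncated Chebyshev series of $\ell(\theta,\cdot)$ lies in $V$ and has uniform error at most $CNe^{-ck}$. Taking $k=\lceil C'\log N\rceil$ makes this error at most $N^{-r'}$.

Lemma D.4 applies when $n/K\ge C(\log N)^{2q}$. Its partition satisfies $\sup_\theta|Q_j-Q_S|\le4N^{1-r'}$ for every $j$ and every model in the class. By (2), $\mathrm{KL}(\Pi_j\|\Pi)\le8N^{2-r'}$. Now apply Lemma D.1 with Lipschitz constant $2N^2$ and diameter $N$, and take $r'$ large. ∎

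### C Proof of Theorem 4.3

For $f:\mathcal Y\to[2,3]$, consider two parameterizations of a Gaussian working model:
$$
\ell=-\tfrac12(f-\theta)^2,\quad \Theta=[1,4],\quad p_0\propto1;
$$
$$
\ell=-\tfrac12(f-\sqrt\theta)^2,\quad \Theta=[1,16],\quad p_0\propto\theta^{-1/2}.
$$
In the first, $\Pi_j$ is the normal law with mean $\mathbb P_jf$ and variance $1/n$, truncated to $[1,4]$. In the second, it is the image of that law under squaring.

In one dimension, the median of the barycenter is the average of the subset medians. If $\|\overline\Pi-\Pi\|_{TV}<1/4$, this median lies between the quartiles of $\Pi$. If that holds in both models, then
$$\frac1K\sum_j(\mathbb P_jf)^i=(\mathbb P_Sf)^i+O(n^{-1/2})\qquad(i=1,2),$$
and consequently
$$
\frac1K\sum_j(\mathbb P_jf-\mathbb P_Sf)^2\le Cn^{-1/2}.\tag{4}
$$
In each case we find an $f$ that violates (4).

(a) The obstruction is the one found by Bernstein (1937) for quadrature with equal weights. Define a polynomial of degree $2k-2$ by
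$$
p_k(\sin^2x)=\Big(\frac{\sin kx}{k\sin x}\Big)^4 .
$$
On $[0,1]$ we have $0\le p_k(t)\le\min\{1,(k^2t)^{-2}\}$, so $\int_0^1 p_k\le2/k^2$. Markov's inequality $|p_k'|\le8k^2$ gives $p_k\ge1/2$ on $[0,1/(16k^2)]$.

Let $p(z)=\prod_{i\le q}p_k(z_i)$ and $f=2+p$. On the complex neighborhood that defines $\mathcal M_N(\varrho)$, we have $|p|\le e^{Ck}$. Both models therefore belong to the class when $k=\lfloor c'\log N\rfloor$ with $c'$ small.

By (1), with high probability $\mathbb P_Sp\le C'k^{-2q}$, and at least $cNk^{-2q}$ sampled units have $z\in[0,1/(16k^2)]^q$. A fraction at least $ck^{-2q}$ of the subsets must contain such a unit. Each of these subsets has
$$\mathbb P_jp\ge \frac{2^{-q}}{B^2m}\ge2C'k^{-2q},$$
provided $m$ is at most a small multiple of $k^{2q}$. The left side of (4) is then at least $ck^{-6q}$, a contradiction.

(b) Let $f=2+1\{g=1\}$ and $\mu=2+\Pr(g=1)$. There are $2H$ types of unit, so a subset of size $i$ has at most $(i+1)^{2H-1}$ possible values of $\mathbb P_jf$. By the Borel–Cantelli lemma, for almost every $\mu$ there is $c_\mu>0$ such that, for every $i$, all these values are at least $c_\mu i^{-2H-1}$ away from $\mu$. Also, $\mathbb P_Sf=\mu+O_P(N^{-1/2})$ by (1). Hence (4) fails when $m\le cN^{1/(8H+4)}$ and $c$ is small. ∎

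### D Enabling Lemmas

**Lemma D.1** (Barycenter). *Suppose the log density of $\Pi$ is $\lambda$-Lipschitz on $\Theta$, the $\Pi_j$ have bounded densities, and $\mathrm{KL}(\Pi_j\|\Pi)\le\epsilon$ for all $j$. Then*
$$\mathrm{KL}(\overline\Pi\|\Pi)\le\epsilon+\lambda\operatorname{diam}(\Theta)\,\epsilon^{1/4}.$$

*Proof.* The barycenter is unique and has a density, and its negative entropy $\int p\log p$ is at most the average of those of the $\Pi_j$ (Agueh and Carlier, 2011, Sections 3, 5 and 7). It is supported in $\Theta$ because $\Theta$ is convex. Therefore
$$
\mathrm{KL}(\overline\Pi\|\Pi)\le\frac1K\sum_j\big\{\mathrm{KL}(\Pi_j\|\Pi)+\lambda W_2(\overline\Pi,\Pi_j)\big\}.
$$
By the minimizing property and Pinsker's inequality,
$$\frac1K\sum_jW_2^2(\overline\Pi,\Pi_j)\le \frac1K\sum_jW_2^2(\Pi,\Pi_j)\le\operatorname{diam}(\Theta)^2\sqrt\epsilon.$$
The Cauchy–Schwarz inequality gives the result. ∎

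The remaining lemmas assume (A1)–(A4) and $q\ge1$. Fix an integer $r\ge1$, and set $s=2q(r+2)$ and $\eta=N^{-r-2}$.

For each $g$, divide $[0,1]^q$ into *cells* of side $h$, where $1/h\le(\log N)^4$ is an integer. Divide each cell into *microcells* of side $h_0\in[N^{-1/(2q)}/2,\,N^{-1/(2q)}]$. For a unit in the microcell with lower corner $y_*=(g,z_*)$, put $\zeta_i=(z_i-z_*)/h_0$ and
$$
X_i=w_i(\zeta_i^\alpha)_{|\alpha|<s}\in\mathbb R^D .
$$
Write $X(G)=\sum_{i\in G}X_i$, and let $e_0$ be the coordinate vector for $\alpha=0$. The constants in Lemmas D.2 and D.3 do not depend on $h$.

**Lemma D.2** (Few additive relations). *There are constants $l,c,C,\delta$ such that, with high probability, every cell contains at least $2\delta\sqrt Nh^q$ good microcells. A microcell is* good *if it has at least $c\sqrt N$ sampled units, and independent uniform draws $I_1,\dots,I_{2l}$ from those units satisfy*
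$$
\Pr\Big(\Big|\sum_{i\le l}X_{I_i}-\sum_{i>l}X_{I_i}\Big|_\infty\le\eta\Big)\le C\eta^D.\tag{5}
$$

*Proof.* Let $\sigma$ be the image of Lebesgue measure on $[0,1]^q\times[1/B,B]$ under $(\zeta,w)\mapsto w(\zeta^\alpha)_\alpha$. Put $p_\xi(\zeta)=\sum\xi_\alpha\zeta^\alpha$. Integration in $w$ gives
$$|\hat\sigma(\xi)|\le\int\min\{B,2/|p_\xi(\zeta)|\}\,d\zeta.$$
For $\epsilon\le1$, the set $\{|p_\xi|\le\epsilon|\xi|\}$ has volume at most $C\epsilon^{1/s}$ (Brudnyi and Ganzburg, 1973). Taking $\epsilon=|\xi|^{-1/2}$ yields $|\hat\sigma(\xi)|\le C|\xi|^{-1/(2s)}$. So the convolution power $\sigma^{*p}$ has a bounded density for $p=2sD+1$.

Condition on the microcell of every population unit. With high probability, each microcell has between $Nh_0^q/(2B)$ and $2BNh_0^q$ units. The vectors $X_i$ are independent, with laws at most $B^3\sigma$.

First draw the $2l$ indices from the *population* of a microcell. If at least $p$ of the first $l$ indices occur only once among all $2l$, the event in (5) has probability at most $C\eta^D$ over the values of the $X_i$. Otherwise there are at most $2l-(l-p)/2$ distinct indices, which has probability $O(N^{-(l-p)/4})$. With $l=p+4D(r+2)$, the population version of the left side of (5) thus has expectation at most $C\eta^D$.

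Put $\delta=1/(32B^2\gamma)$. By Markov's inequality, that quantity exceeds $C\eta^D/\delta$ with probability at most $\delta$, independently across microcells. By Hoeffding's inequality, with high probability this happens in at most a fraction $2\delta$ of the microcells of each cell.

By (1), with high probability every cell has at least $Nh^q/(2B\gamma)$ sampled units. A fraction at least $4\delta$ of its microcells therefore have at least $Nh_0^q/(4B\gamma)$ sampled units. In such a microcell, the uniform law on the sample is at most $8B^2\gamma$ times the uniform law on the population. The population bound then implies (5), whichever units the design selected. So a fraction at least $2\delta$ of the $(h/h_0)^q\ge\sqrt Nh^q$ microcells are good. ∎

**Lemma D.3** (Valves). *There are constants $L,\epsilon_0,C$ with the following property. Fix a good microcell and an integer $M$ with $N^{1/3}\le M\le\epsilon_0\sqrt N$. With probability at least $1-\exp(-N^{1/20})$, a randomized procedure finds a vector $x_*$ and a stock of $2ML$ sampled units in the microcell such that, for every $t\in[-1,1]^M$, the stock can be divided into sets $G_1^\pm,\dots,G_M^\pm$ of size $L$ with*
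$$
|X(G_i^\pm)-(x_*\pm t_ie_0)|_\infty\le C\eta.\tag{6}
$$

We call $(G_i^+,G_i^-)$ a valve with setting $t_i$.

*Proof. Step 1: sums with a density bounded above and below.* Let $\phi$ be the density of the sum of $l$ uniform draws $X_I$ from the sampled units and an independent uniform vector on $[-\eta/2,\eta/2]^D$. It is supported in a fixed cube, and (5) gives $\|\phi\|_2^2\le C$.

The difference $Z$ of two independent vectors with density $\phi$ thus has a bounded density and bounded support. In a fixed cube, the points $x$ for which $\xi\cdot x$ is within $\epsilon\min(1,|\xi|)$ of $2\pi\mathbb Z$ have volume at most $C\epsilon$. Taking $\epsilon$ small gives
$$
1-|\hat\phi(\xi)|^2=\mathbb E(1-\cos\xi\cdot Z)\ge c\min(1,|\xi|^2).
$$
In particular, the covariance matrix of $\phi$ lies between $cI$ and $CI$.

These bounds make the local limit theorem uniform in $\phi$. Indeed, in the inversion integral for $k$ summands, $|\hat\phi(\xi/\sqrt k)|^k\le e^{-c|\xi|^2/2}$ on $|\xi|\le\sqrt k$. Convergence on compact sets is uniform because the support is bounded. The region $|\xi|>\sqrt k$ contributes at most $Ck^{D/2}(1-c)^{(k-2)/2}$. Hence, for a constant $k$, the density $\phi^{*k}$ lies between two positive constants on $x_0+[-2,2]^D$, where $x_0$ is its mean.

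A *raw packet* is a list of $kl$ independent draws. Its *label* is the sum of their vectors and the $k$ artificial noise vectors. The label has density $\phi^{*k}$ and is within $C\eta$ of the true sum.

*Step 2: differencing.* Let $b$ be the least even integer above $N^{1/(4D+4)}$. Put $T=(4D+4)(r+2)$, so that $b^{-T}\le\eta$. Fix a target $x\in x_0+[-1,1]^D$ and draw $R\ge M/b$ raw packets.

A packet of stage $i$ is a union of $2^i$ raw packets. Its *residual* is the sum of their labels minus $2^ix$. We claim that stage $i$ yields at least $c_iR$ packets whose residuals, given the information revealed so far, are independent with densities within constant factors of the uniform density on $b^{-i}[-1,1]^D$.

For $i=0$, keep the raw packets with residual in $[-1,1]^D$. To pass to stage $i+1$, divide the current cube into $b^D$ equal boxes, and reveal only the box of each residual. Each box receives at least $cR/b^D$ packets. Pair the packets in opposite boxes, in the order of their indices.

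The centers of opposite boxes cancel. The sum of two paired residuals therefore has a density within constant factors of a product of triangular densities on $b^{-i-1}[-2,2]^D$. Keep the pairs whose sum lies in $b^{-i-1}[-1,1]^D$, where that product is within constant factors of the uniform density. This proves the claim.

Since $R/b^D\ge cN^{1/12}$, Chernoff's bound shows that all the counts hold except with probability $N^{O(1)}\exp(-cN^{1/12})$. Stage $T$ gives at least $c_TR$ *finished* packets, each with true sum within $C\eta$ of $2^Tx$.

*Step 3: the stock.* For a level $i\in\{1,\dots,T\}$ and a denomination $j\in\{1,\dots,4b\}$, a *couple* consists of two finished packets with sums within $C\eta$ of
$$2^Tx_0+jb^{-i}e_0\qquad\text{and}\qquad 2^Tx_0-jb^{-i}e_0.$$
We require $12M$ couples at each level, spread as evenly as possible over the denominations. There are $8bT$ targets, and each needs at most $4M/b$ packets. Run Step 2 for each target with $R=\lceil8M/(c_Tb)\rceil$. This uses at most $CM$ draws in all.

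Call a raw packet *spoiled* if one of its draws repeats an earlier draw, for any target. Given the earlier packets, this has probability at most $CM/\sqrt N$, which is at most $c_T/4$ if $\epsilon_0$ is small. By Chernoff's bound, each target has at most $c_TR/2$ spoiled raw packets, with failure probability of the same order as in Step 2. Discard every finished packet that contains one. At least $4M/b$ remain for each target, and they are disjoint sets of distinct units. Select the required couples from them.

*Step 4: setting the valves.* Each setting is within $\eta$ of a number $\sum_{i\le T}d_ib^{-i}$ with integer digits $|d_i|\le b$. Treat the valves in turn. For digit $d_i$, choose $j\in\{b+1,\dots,3b\}$ such that denominations $j$ and $j+d_i$ each have at least two unused couples at level $i$. Take one couple of each. Give $G^+$ the packets with offsets $(j+d_i)b^{-i}$ and $-jb^{-i}$, and give $G^-$ their partners.

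At most $2M$ couples are used at each level, and each denomination starts with at least $\lfloor3M/b\rfloor$. So at most $3b/4$ denominations are ever unavailable, and at least $b/2$ choices of $j$ always remain.

Finally, give each of the $2M$ sets five of the $10M$ unused couples at each level. The offsets within a couple cancel. Every set now has $12T$ packets, and (6) holds with $x_*=12T\,2^Tx_0$. ∎

**Lemma D.4** (Partition). *There is a constant $C_*$ such that, for any given $\Lambda\in[1,(\log N)^3]$, the sample has the following property with high probability. Let $V$ be any finite-dimensional space of smooth functions on $\mathcal Y$ that contains the constants and satisfies*
$$
\|\partial_z^\alpha v\|_1\le\Lambda^{|\alpha|}\|v\|_1\qquad(v\in V,\ |\alpha|\le s+q).\tag{7}
$$
*Let $K\le n/(C_*\Lambda^q)$. Then a randomized algorithm, with failure probability tending to zero uniformly in $V$ and $K$, finds an even partition with*
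$$
|\mathbb P_jv-\mathbb P_Sv|\le N^{-r}\|v\|_\infty\qquad(v\in V,\ j\le K).
$$
*It uses $n(\log n)^{O(1)}$ arithmetic operations and evaluations of a basis of $V$.*

*Proof.* Let $u\ge4$ be a constant integer, to be chosen in Step 3, and take $1/h=\lceil2qu\Lambda\rceil$. We work on the event of Lemma D.2, including the bounds on counts obtained in its proof.

*Step 1: one point per cell controls $V$.* On an interval, $v(x)$ equals its mean plus $\int\kappa(x,t)v'(t)\,dt$ for a kernel with $|\kappa|\le1$. Apply this in each coordinate of a cell $E_a$. With $\bar v_a$ the mean of $v$ on the cell,
$$
\omega_a:=\sup_{E_a}|v-\bar v_a|\le\sum_{0\ne\alpha\in\{0,1\}^q}h^{|\alpha|-q}\int_{E_a}|\partial^\alpha v| .
$$
Summing over the cells and using (7),
$$
h^q\sum_a\omega_a\le\{(1+h\Lambda)^q-1\}\|v\|_1\le\|v\|_1/u.\tag{8}
$$
The same argument on the whole cube gives $\|\partial^\alpha v\|_\infty\le(2\Lambda)^{s+q}\|v\|_1$ for $|\alpha|\le s$.

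By (8), any choice of one point $y_a$ in each closed cell satisfies
$$\tfrac12\|v\|_1\le h^q\sum_a|v(y_a)|\le2\|v\|_1.$$
For a linear functional $F$ on $V$, put $\|F\|_*=h^q\sup_v|F(v)|/\|v\|_1$. The two inequalities, with the Hahn–Banach theorem, give:

(i) the functional $v\mapsto\sum_at_av(y_a)$ has norm at most $2\max_a|t_a|$;

(ii) every $F$ has this form with $\max_a|t_a|\le2\|F\|_*$.

*Step 2: an initial partition.* Put $C_0=4/(\delta\epsilon_0)$. A large $C_*$ ensures $K\le Nh^q/(C_0u)$. Replacing $K$ by a multiple, we may assume
$$
\frac{Nh^q}{2C_0u}\le K\le\frac{Nh^q}{C_0u}.
$$
At the end we merge subsets in equal groups, spreading the larger subsets evenly, to recover the original number.

Build exactly $2uK$ valves in each cell, divided as evenly as possible among $\lceil\delta\sqrt Nh^q\rceil$ microcells. Each microcell must supply between $N^{1/3}$ and $\epsilon_0\sqrt N$ valves, so Lemma D.3 applies. The algorithm need not know which microcells are good: it tries all of them and keeps ones in which the stock is completed. Set every valve to zero.

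Take two independent uniform permutations of $\{1,\dots,K\}$, and draw an edge from each vertex to each of its two images. With high probability, the resulting 4-regular multigraph has second eigenvalue at most $2\sqrt3+o(1)<7/2$ (Friedman, 2008). Every vertex set $U$ with $|U|\le K/2$ is then joined to its complement by at least $|U|/4$ edges.

In each cell, sort the valves by the total weight of $G^+$ and deal them cyclically to the $2K$ edges. Each edge gets $u$ valves per cell. Put $G^+$ in the subset at the head of its edge and $G^-$ in the subset at the tail. List all remaining units by cell, and by weight within each cell, and deal them cyclically to the subsets. This gives an even partition $S_1^0,\dots,S_K^0$.

Let $W_{ja}$ be the weight of $S_j^0$ in cell $a$, and let $\overline W_a$ be its average over $j$. When a sorted list of positive numbers is dealt cyclically, any two totals differ by at most its largest term. Together with (6) and the bound on cell counts, this gives
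$$
|W_{ja}-\overline W_a|\le4LB+B+1,\qquad\overline W_a\le4B^2C_0u .
$$
Define the imbalance
$$F_j(v)=\sum_{i\in S_j^0}w_iv(y_i)-\frac1K\sum_{i\in S}w_iv(y_i).$$
Then $\sum_jF_j=0$ and
$$
|F_j(v)|\le\sum_a\big\{|W_{ja}-\overline W_a|\,|\bar v_a|+(W_{ja}+\overline W_a)\,\omega_a\big\}.
$$
By (8), $\|F_j\|_*\le C_1$, where **$C_1$ does not depend on $u$**.

*Step 3: routing the imbalance.* By (ii), represent $F_j$ at the cell centers with coefficients $t_{ja}$. Subtract their averages over $j$, which represent the zero functional. Now $\sum_jt_{ja}=0$ and $|t_{ja}|\le4C_1$.

For each $a$, the expansion bound and the max-flow min-cut theorem give a signed flow $f_{ea}$ on the edges, with net inflow $-t_{ja}$ at vertex $j$ and $|f_{ea}|\le16C_1$. Let $\Phi_e$ be the functional with coefficients $f_{ea}$ at the cell centers. The net inflow of these functionals at $j$ is $-F_j$, and $\|\Phi_e\|_*\le32C_1$ by (i).

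Divide the valves on edge $e$ into $u$ groups, each with one valve per cell. For each group, use (ii) to represent $\Phi_e/u$ at the corners $y_*$ of its valves' microcells. The coefficients are at most $64C_1/u$ in absolute value. Fix $u\ge512C_1$, and use these coefficients as the settings. By Lemma D.3, all of them can be realized at once with the same stocks and the same subset sizes.

*Step 4: the remaining error.* For a set $G$ of $L$ units in a microcell, Taylor's theorem gives
$$
\sum_{i\in G}w_iv(y_i)=\sum_{|\alpha|<s}X(G)_\alpha\frac{h_0^{|\alpha|}}{\alpha!}\partial^\alpha v(y_*)+O(h_0^s\Lambda^{s+q}\|v\|_1),
$$
and $h_0^s\le\eta$. By (6), changing a setting from $0$ to $t$ changes the sums over the two halves of the valve by $\pm t\,v(y_*)+O(\eta\Lambda^{s+q}\|v\|_1)$.

The main terms cancel $F_j$ exactly. There are at most $N$ halves in all. After merging back to the original $K$, we therefore have
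$$
\Big|\sum_{i\in S_j}w_iv(y_i)-\frac1K\sum_{i\in S}w_iv(y_i)\Big|\le CN\eta\Lambda^{s+q}\|v\|_1=o(N^{-r})\|v\|_\infty .
$$
Apply this to $v-\mathbb P_Sv$, and divide by $\sum_{S_j}w_i\ge1/B$, to obtain the stated bound.

*Step 5: cost.* Building the stocks takes $O(N)$ draws and a bounded number of sorts. Each digit in Lemma D.3 is assigned by random trials that succeed with probability at least $1/4$.

There are $Jh^{-q}=(\log N)^{O(1)}$ cells, and $\dim V$ is no larger, by Step 1. The representations in (ii) are therefore $O(N)$ minimum-norm problems of polylogarithmic size. There is also one flow problem per cell. A flow meeting given demands, with at most twice the optimal congestion, can be found with high probability in nearly linear time (Peng, 2016).

Our choice of $u$ leaves room for a factor of two in each of the three optimizations in Step 3, so approximate minimizers suffice. Since $N\le2\gamma n$, the total cost is $n(\log n)^{O(1)}$. ∎
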